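# Compactly supported kernels on distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution regression usually uses a kernel that is a function of the distance between mean embeddings. The standard choices are strictly positive, so their Gram matrices are dense. By Schoenberg's theorem this cannot be avoided on a whole infinite-dimensional Hilbert space. We show that it can be avoided on the set of mean embeddings. For every Hölder continuous base kernel on a bounded Euclidean domain, the exponential kernel can be cut off at an arbitrarily short distance, after adjusting its bandwidth, without losing positive definiteness or changing its function space. If the embeddings have metric entropy of order $r^{-p}$, $0<p<2$, we find two sharp thresholds. The shortest range compatible with spectral equivalence at inverse bandwidth $\sigma$ has order $\sigma^{-1/(1+p)}$. The critical smoothness is Gevrey order $1+1/p$: every radial kernel has this smoothness away from the diagonal, and every function of smaller Gevrey order occurs there.

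## 1 INTRODUCTION

We study the kernels available for two-stage sampled distribution regression. In the method of Szabó et al. [1], each of $l$ bags of samples is mapped to its empirical mean embedding in a Hilbert space $H$. Ridge regression is then run with a second kernel, typically $K(u,v)=F(\|u-v\|_H^2)$. Table 1 of [1] lists five such kernels. Each is positive definite because it is positive definite on all of $H$, and each gives every pair of bags a nonzero similarity.

The algorithm needs less than this. It evaluates $K$ only on the set $X$ of mean embeddings, which is usually infinite-dimensional but can be a very thin subset of $H$. We aim at

1. constructing kernels on $X$ that vanish exactly on distant pairs and keep the learning guarantees of [1];
2. determining how short their range can be and how smooth they must be.

In short, we ask:

> Can a kernel that depends only on the distance between mean embeddings have compact support?

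The answer is yes for the usual base kernels on bounded domains. It is no for Gaussian or Matérn base kernels on $\mathbb R^m$.

**Review of radial kernels on distributions:** Gaussian kernels on mean embeddings were introduced in [4]. The learning theory of [1] was sharpened in [2, 3], and [5] studies the characteristic property of radial kernels on Hilbert spaces and on measures. The radial kernels in these works come from Schoenberg's theorem [7]: on an infinite-dimensional Hilbert space, the continuous radial kernels are the Gaussian scale mixtures. A nonzero mixture never vanishes. The resulting cost is commonly reduced by low-rank approximation, for example with random features [6].

In $\mathbb R^n$, compactly supported radial kernels are classical [8], and multiplying a covariance by one of them is known as tapering [9]. Schoenberg also showed that a radial kernel on $\mathbb R^n$ has $\lfloor (n-1)/2\rfloor$ derivatives away from the diagonal. Restricting to a Euclidean ball gives no new kernels [10, 11].

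The closest infinite-dimensional result we know is due to Meckes [12]. He proved that compact convex sets of finite Gaussian width have finite magnitude. Equivalently, a small *constant* can be subtracted from the exponential kernel on such a set. From [12, 13] we take the idea of solving a one-dimensional problem along each Gaussian direction.

Our **contribution** is to show that one can subtract non-analytic functions, including the entire tail of the kernel, and to find the critical smoothness and range for doing so. The usual argument for tapering is unavailable, because it needs a compactly supported kernel to start from. Our tapers are not positive definite themselves. To our knowledge, the resulting kernels are the first continuous, compactly supported radial kernels on an infinite-dimensional convex set.

## 2 THE TAPERING PROBLEM

**Notation:** Let $k$ be a bounded continuous kernel on a separable topological space $\mathcal X$, with reproducing kernel Hilbert space (RKHS) $H$. The mean embedding of a probability measure $x$ is $\mu_x=\int k(\cdot,z)\,dx(z)$. The set $X$ of all mean embeddings is bounded and convex. We assume that it is not a single point and rescale $k$ so that $\operatorname{diam}X=1$.

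We write $K\preceq K'$ if $K'-K$ is a kernel on $X$, that is, positive semidefinite. A *radial kernel* is a kernel $F(\|u-v\|^2)$ on $X$ whose *profile* $F$ is continuous on $[0,1]$. A kernel has *range at most $R$* if it vanishes whenever $\|u-v\|\ge R$.

The Gevrey class $G^s(I)$ consists of the smooth functions on $I$ that satisfy $|f^{(n)}|\le C^{n+1}n!^s$ on each compact subset, for some $C$ and all $n$. It contains compactly supported functions when $s>1$. We write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. The letters $c,C$ denote positive constants that may change from line to line.

**Tapering:** The exponential kernel $K_e$ of [1] is
$$K_\sigma(u,v)=e^{-\sigma\|u-v\|}.$$
Denote its RKHS on $X$ by $\mathcal H_\sigma$. We look for a function $\chi$, equal to $1$ near $0$ and to $0$ on $[R^2,\infty)$, such that
$$(1-\epsilon)K_\sigma\ \preceq\ \chi(\|u-v\|^2)\,K_\sigma\ \preceq\ (1+\epsilon)K_\sigma . \tag{1}$$

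**Remarks:**

1. If $\epsilon<1$, then (1) implies that the tapered function is a kernel with the same function space as $K_\sigma$.
2. Empirical embeddings belong to $X$. Hence (1) covers every Gram matrix, for any number and size of bags.
3. Entrywise smallness of the discarded tail does not imply (1), since Gram matrices can be arbitrarily large and ill-conditioned.

## 3 ASSUMPTIONS

Let $\operatorname{Ent}(r)$ be the logarithm of the least number of closed balls of radius $r$, centred in $X$, that cover $X$. For $p\in(0,2)$ we use two conditions.

- **(U)** $\operatorname{Ent}(r)\le Cr^{-p}$ for all $r>0$.
- **(L)** $\operatorname{Ent}(r)\ge cr^{-p}$ for all small $r$.

Apart from these, the main theorem uses only that $X$ is a convex subset of a Hilbert space with diameter $1$. Put
$$s=1+\frac1p,\qquad \gamma=\frac1s=\frac p{1+p},\qquad \alpha=\frac{2p}{2+p},\qquad q=\frac{2p}{2-p}.$$
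Then $\gamma=2\alpha/(2+\alpha)$ and $q=\alpha/(1-\alpha)$.

**Discussion of the assumptions:**

1. Let $k$ be Hölder continuous on a bounded subset of $\mathbb R^m$. Then $\{k(\cdot,z)\}$ has covering numbers $O(r^{-V})$ for some $V$. Its closed convex hull contains $X$ and has entropy $O(r^{-2V/(V+2)})$ [14, Theorem 2.6.9]. So (U) holds for some $p<2$.
2. For the Matérn kernel of smoothness $\nu$ on $[0,1]^m$, both conditions hold with $p=2m/(2\nu+m)$. For the Gaussian kernel on $[0,1]^m$, (U) holds for every $p$. See Section A.9.
3. For a nonzero translation invariant kernel on $\mathbb R^m$ that vanishes at infinity, $X$ is not totally bounded. Widely spaced point masses give an infinite separated set.

**Gaussian estimates implied by (U):** Let $W$ be the isonormal Gaussian process on $H$, so that $\mathbb E\,W(u)W(v)=\langle u,v\rangle$. Set
$$M_R=\sup\{|W(w)|:\ w\in X-X,\ \|w\|\le R\}.$$
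The closure $T$ of $X-X$ is compact, convex and symmetric, and has entropy $O(r^{-p})$. By Dudley's bound, $W$ is continuous on $T$ and $\mathbb EM_R\le CR^{1-p/2}$. Gaussian concentration [15] then gives
$$\mathbb E\,e^{\kappa M_R}\le \exp(CR^{-p}+\kappa^2R^2)\qquad(\kappa\ge0,\ 0<R\le8). \tag{2}$$

We also use two published results.

- For an operator defined on a Hilbert space, the image of the unit ball has entropy $O(r^{-p})$ if and only if the same holds for its adjoint [16].
- If the Cameron–Martin unit ball of a centred Gaussian measure on a separable Banach space has entropy $O(r^{-p})$, $p<2$, then the centred ball of radius $\varepsilon\le1$ has measure at least $\exp(-C\varepsilon^{-2p/(2-p)})$ [17].

Apply them to the map $H\to C(T)$, $h\mapsto\langle h,\cdot\rangle$, whose adjoint sends the unit ball onto $T$. This gives
$$\mathbb P(M_1\le\varepsilon)\ge\exp(-C\varepsilon^{-q})\qquad(0<\varepsilon\le1). \tag{3}$$

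## 4 EXISTENCE, RANGE, SMOOTHNESS

We state the results and outline the proof. The complete proofs are in the supplement.

The discarded tail is a superposition of the oscillating functions $e^{i\tau\|u-v\|^2}$. The central estimate bounds each of them, as a bilinear form relative to $K_1$, by $C\exp(C|\tau|^\gamma)$. Since $\gamma<1$, the Fourier transform of a compactly supported function can decay fast enough to compensate.

**Main theorem (range and smoothness of radial kernels).**

1. **Range.** Assume (U). There are a constant $C_0$ and smooth functions $\chi_R:\mathbb R\to[0,1]$, equal to $1$ on $[0,R^2/4]$ and to $0$ on $[R^2,\infty)$, with the following property. If $\sigma\ge1$ and
$$C_0\,\sigma^{-1/(1+p)}\le R\le1,$$
then $K_{\sigma,R}=\chi_R(\|u-v\|^2)K_\sigma$ satisfies (1) with $\epsilon=e^{-\sigma R/4}\le\frac12$.

   If (L) holds as well, this order is optimal. For $\sigma\ge1$, any kernel $K$ of range at most $R$, radial or not, with $\frac12K_\sigma\preceq K\preceq2K_\sigma$ has $R\ge c\,\sigma^{-1/(1+p)}$.

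2. **Sufficient smoothness.** Assume (U), and let $1<s'<1+1/p$.
   - If $\chi\in G^{s'}(\mathbb R)$ equals $1$ near $0$, then (1) holds with $\epsilon\to0$ as $\sigma\to\infty$.
   - For every real $g\in G^{s'}(\mathbb R)$ and every $R\in(0,1)$, some radial kernel has profile equal to $g$ on $[R^2,1]$.

3. **Necessary smoothness.** Let $F$ be the profile of any radial kernel. On $(0,1)$ it is
   - infinitely differentiable, if $X$ is infinite-dimensional;
   - of class $G^{1+1/p}$, if (L) holds;
   - real analytic, if $X$ is not totally bounded.

   In the last case no nonzero radial kernel has range at most $R<1$.

To make the threshold concrete, let $e_\beta(t)=\exp(-t^{-\beta})$ for $t>0$ and $e_\beta(t)=0$ otherwise. For $0<a<R^2<1$, consider the standard cutoff
$$\chi(t)=\frac{e_\beta(R^2-t)}{e_\beta(R^2-t)+e_\beta(t-a)}. \tag{4}$$

**Consequence 1 (explicit tapers).** If (U) holds and $\beta>p$, the product of (4) with $K_\sigma$ is a kernel for all large $\sigma$. If (L) holds and $\beta<p$, it is a kernel for no $\sigma$.

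**Note:** The choice $\beta=2$ works for every Hölder continuous $k$ on a bounded Euclidean domain. For the Matérn kernel, the familiar choice $\beta=1$ works if $\nu>m/2$ and fails if $\nu<m/2$. Wendland functions of range below $1$ are never kernels on an infinite-dimensional $X$.

*Table 1: Thresholds for common base kernels.*

| Base kernel | Domain | Gevrey order of the taper | Range |
|---|---|---|---|
| Matérn, smoothness $\nu$ | $[0,1]^m$ | threshold $\frac32+\frac\nu m$ | optimal order $\sigma^{-\frac{2\nu+m}{2\nu+3m}}$ |
| Gaussian | $[0,1]^m$ | every order works | $\sigma^{-1+o(1)}$ suffices |
| Matérn or Gaussian | $\mathbb R^m$ | no taper works | none below $1$ |

Recall the class $\mathcal P(b,1)$ of [1]. It requires a noise condition, a risk minimizer in the RKHS, and covariance eigenvalues of order $n^{-b}$.

**Consequence 2 (regression with sparse Gram matrices).** Assume (U), and let $\sigma,R,\epsilon$ be as in the first statement of part 1.

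1. $K_{\sigma,R}$ satisfies the boundedness and Hölder assumptions of [1], with the same exponent $h=\frac12$ as $K_1$. A problem lies in $\mathcal P(b,1)$ for one of these kernels if and only if it does for the other, with different constants. The excess risk bounds of [1] for this class therefore hold with unchanged exponents.
2. For every data set with label vector $\mathbf y$ and every ridge parameter $\lambda>0$, the vectors of fitted values for $K_{\sigma,R}$ and $K_\sigma$ differ by at most $\frac\epsilon2\|\mathbf y\|_2$.
3. As the bag size grows, the expected fraction of nonzero off-diagonal Gram entries has upper limit at most $\mathbb P(\|\mu_x-\mu_{x'}\|\le R)$, where $x,x'$ are independent input distributions. This tends to $0$ with $R$ if the law of $\mu_x$ has no atoms.

**Proof of main theorem:** The steps are as follows.

- **A high-frequency representation of the constant.** When $W$ is small on $X-X$, a function with no low frequencies can equal $1$ at all values of $W$ on that set. Estimate (3) controls the cost (Section A.3).
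- **Unbounded spectral densities.** Multiplication by this representation smooths a spectral density. By hypercontractivity, even an $L^{3/2}$ density then defines a form bounded relative to $K_1$ (Section A.4).
- **Oscillating profiles.** Multiplication by $e^{i\tau\|u-v\|^2}$ moves a frequency $\omega$ to $\sqrt{\omega^2-2i\tau}$. For large $\omega$ this is nearly real, which yields the central estimate (Section A.5).
- **Tapers.** Fourier synthesis and an induction over scales give the existence statements (Sections A.6 and A.7).
- **Necessity.** We average the feature map over many separated rays from one point. Interactions between different rays are exponentially small at high frequency (Section A.8).

## 5 CONCLUSION

Under (U), the set of mean embeddings carries many more radial kernels than the surrounding Hilbert space. Away from the diagonal, any sufficiently smooth profile occurs, and under (L) the entropy of the embeddings fixes the critical smoothness. In particular, exact ridge regression on distributions can have sparse Gram matrices.

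The constants are not explicit, and those in the risk bounds deteriorate as $R\to0$, so we make no claim about practical speed. We have not decided the endpoint $\beta=p$ in Consequence 1. The existence results do not treat entropy exponents $p\ge2$.

## A SUPPLEMENTARY MATERIAL

### A.1 Conventions

Sections A.1–A.7 assume (U). Translate $X$ so that $0\in X$. Kernel inequalities concern finite subsets, so we fix a finite set $X_0\subset X$ containing $0$ and treat kernels as matrices on $X_0$. No constant will depend on $X_0$.

For a complex vector $\mathbf c$, put $K_\sigma[\mathbf c]=\sum c_u\bar c_vK_\sigma(u,v)$. For a complex matrix $B$, let $\|B\|_{(\sigma)}$ be the least $M$ such that
$$\Big|\sum_{u,v}c_u\overline{c'_v}\,B(u,v)\Big|\le M\,K_\sigma[\mathbf c]^{1/2}K_\sigma[\mathbf c']^{1/2}\quad\text{for all }\mathbf c,\mathbf c'.$$
For real symmetric $B$, this means $-MK_\sigma\preceq B\preceq MK_\sigma$. We identify a function $\psi$ on $\mathbb R$ with the matrix $\psi(\|u-v\|^2)$.

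For a random variable $g$ that is a function of $W$, write
$$S_zg(w)=\mathbb E\big[g\,e^{izW(w)}\big].$$
The number $z$ may be complex when $g\in L^2$. The $L^r$ norm of $g$ is $\|g\|_r$.

We have
$$K_\sigma(u,v)=\int_{\mathbb R}\mathbb E\,e^{i\omega W(u-v)}\,\pi_\sigma(\omega)\,d\omega,\qquad \pi_\sigma(\omega)=\frac{\sigma}{\sqrt{2\pi}\,\omega^2}\,e^{-\sigma^2/(2\omega^2)}.$$
Comparing the densities gives
$$K_{\sigma'}\preceq(\sigma'/\sigma)K_\sigma\qquad(\sigma'\ge\sigma). \tag{5}$$
The Cauchy–Schwarz inequality gives
$$f=\int S_\omega g_\omega\,d\omega\ \text{ on }X_0\quad\Longrightarrow\quad\|f\|_{\mathcal H_\sigma}^2\le\int\frac{\|g_\omega\|_2^2}{\pi_\sigma(\omega)}\,d\omega. \tag{6}$$
An entrywise product is a compression of a tensor product, and $K_1^2=K_2\preceq2K_1$. Hence entrywise products satisfy
$$\|BB'\|_{(1)}\le2\|B\|_{(1)}\|B'\|_{(1)}. \tag{7}$$

### A.2 Proof of the Mollifier Bounds

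The construction is classical [18, Section 1.3]. We need its dependence on the size of the support.

**Lemma 1.** Let $\theta>1$ and $\delta,\varepsilon>0$. There is a smooth probability density $\varphi$, supported in $[-\varepsilon,\varepsilon]$, such that
$$\|\varphi^{(n)}\|_{L^1}\le\Lambda\,\delta^nn!^\theta,\qquad |\hat\varphi(z)|\le2^\theta\Lambda\exp\Big(\varepsilon|\operatorname{Im}z|-\tfrac12|z/\delta|^{1/\theta}\Big)\quad(z\in\mathbb C).$$
Here $\log\Lambda\le C_{\theta,\delta}(1+\varepsilon^{-1/(\theta-1)})$.

*Proof.* Put $a_j=2^\theta\delta^{-1}j^{-\theta}$. Choose $n_0\le C_{\theta,\delta}(1+\varepsilon^{-1/(\theta-1)})$ with $\sum_{j>n_0}a_j\le\varepsilon$. Let $\varphi$ be the convolution of the uniform densities on $[-a_j,a_j]$, $j>n_0$. Differentiating each of the first $n$ factors once gives
$$\|\varphi^{(n)}\|_{L^1}\le(2^{-\theta}\delta)^n\Big(\frac{(n_0+n)!}{n_0!}\Big)^\theta\le2^{\theta n_0}\delta^nn!^\theta.$$
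The Fourier bound follows from integration by parts and the inequality
$$\inf_n\,n!/y^n\le2e^{-y/2}\qquad(y>0), \tag{8}$$
which holds because $e^{y/2}=\sum_n2^{-n}y^n/n!$. ∎

### A.3 Proof of the High-Frequency Representation of the Constant

**Lemma 2.** Let $A,b\ge1$. There are an event $E$ and a function $h$ vanishing on $(-b,b)$ such that
$$\int h(\omega)\,S_\omega\mathbf 1_E(w)\,d\omega=1\quad(w\in X-X),\qquad\int|h(\omega)|^2e^{2A|\omega|^\alpha}d\omega\le e^{C_Ab^\alpha}.$$

*Proof.* Put $\varepsilon=b^{\alpha-1}$, so that $b\varepsilon=\varepsilon^{-q}=b^\alpha$. Let $I=[-2\varepsilon,2\varepsilon]$ and $J=(-b,b)$. Nazarov's inequality [19] states that, for $f\in L^2(\mathbb R)$ and an absolute constant $C$,
$$\|f\|_{L^2}^2\le Ce^{C|I||J|}\Big(\int_{I^c}|f|^2+\int_{J^c}|\hat f|^2\Big).$$
Let $P$ be the orthogonal projection onto frequencies outside $J$. The inequality shows that the positive operator $\mathbf 1_IP$ on $L^2(I)$ has an inverse of norm at most $e^{Cb^\alpha}$. Thus $f_0=P(\mathbf 1_IP)^{-1}\mathbf 1_I$ equals $1$ on $I$, has no frequencies in $J$, and has $L^2$ norm at most $e^{Cb^\alpha}$.

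Lemma 1 with $\theta=1/\alpha$ gives a density $\varphi$ on $[-\varepsilon,\varepsilon]$ with
$$|\hat\varphi(\omega)|\le\exp(C_Ab^\alpha-A|\omega|^\alpha).$$
The function $f_0*\varphi$ equals $1$ on $[-\varepsilon,\varepsilon]$. Hence $(f_0*\varphi)(W(w))=1$ on the event $E=\{M_1\le\varepsilon\}$. Take $h=\hat f_0\hat\varphi/(2\pi\,\mathbb P(E))$. The identity follows by Fourier inversion, and the bound follows from (3). ∎

For $\sigma\ge1$, apply (6) and Lemma 2 with $A=1$ and $b=\sigma^{2/(2+\alpha)}$. This gives
$$\|1\|_{\mathcal H_\sigma}^2\le\exp(Cb^\alpha+\sigma^2/b^2)\le e^{C\sigma^\gamma}.$$
Thus $1\preceq e^{C\sigma^\gamma}K_\sigma$. Multiplying entrywise by $K_1$ and using (5), we obtain
$$\sigma^{-1}K_\sigma\preceq K_1\preceq e^{C\sigma^\gamma}K_\sigma,\qquad\|B\|_{(\sigma)}\le e^{C\sigma^\gamma}\|B\|_{(1)}. \tag{9}$$

### A.4 Proof of the Bound for Unbounded Spectral Densities

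**Lemma 3.** There is $C_1$ such that, for real $\omega$ and $g\in L^{3/2}$, the matrix $B(u,v)=S_\omega g(u-v)$ satisfies
$$\|B\|_{(1)}\le e^{C_1(1+|\omega|^\alpha)}\|g\|_{3/2}.$$

*Proof.* We first bound the $\mathcal H_1$ norm of $S_\omega f$ for $f\in L^{6/5}$. Take $h,E$ from Lemma 2 with $A=1$ and $b=1+2|\omega|$. Let $W'$ be an independent copy of $W$. For $|\eta|\ge b$, put
$$\eta'=\operatorname{sign}(\eta)\sqrt{\omega^2+\eta^2},\qquad W''=(\omega W+\eta W')/\eta'.$$
The process $W''$ is isonormal, and
$$S_\omega f\cdot S_\eta\mathbf 1_E=S_{\eta'}f_\eta,\qquad f_\eta(W'')=\mathbb E\big[f(W)\mathbf 1_E(W')\mid W''\big].$$

Nelson's hypercontractivity theorem [20, Chapter 5] says that conditional expectation between isonormal processes of correlation $\varrho$ contracts $L^{1+\varrho^2}$ into $L^2$. Here $\varrho^2=(\omega/\eta')^2\le1/5$ and $|f_\eta|\le\mathbb E[|f|\mid W'']$. Therefore $\|f_\eta\|_2\le\|f\|_{6/5}$.

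On $X_0\subset X-X$ we have $S_\omega f=\int h(\eta)S_{\eta'}f_\eta\,d\eta$. Change variables to $\eta'$, and note that $|d\eta/d\eta'|\le2$ and $1/\pi_1(\eta')\le C\eta^2$. Then (6) gives
$$\|S_\omega f\|_{\mathcal H_1}\le e^{C(1+|\omega|^\alpha)}\|f\|_{6/5}.$$

Now let $Z_{\mathbf c}=\sum_uc_ue^{i\omega W(u)}$. Since $\mathbb E[fZ_{\mathbf c}]=\sum_uc_uS_\omega f(u)$, duality yields
$$\|Z_{\mathbf c}\|_6\le e^{C(1+|\omega|^\alpha)}K_1[\mathbf c]^{1/2}.$$
The form defined by $B$ is $\mathbb E[gZ_{\mathbf c}\overline{Z_{\mathbf c'}}]$. Hölder's inequality with exponents $3/2,6,6$ finishes the proof. ∎

### A.5 Proof of the Bound for Oscillating Profiles

Let $[B]_R$ be the least value of $\|B'\|_{(1)}$ over matrices $B'$ that agree with $B$ on all pairs with $\|u-v\|\le R$. This is a seminorm. It equals $\|B\|_{(1)}$ when $R\ge1$.

**Lemma 4.** There is $C_2$ such that, for $0<R\le8$ and real $\tau$,
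$$\big[e^{i\tau\|u-v\|^2}\big]_R\le e^{C_2\Delta},\qquad\Delta=R^{-p}+|R\tau|^\gamma.$$

*Proof.* **Parameters.** Put
$$b=1+|R\tau|^{2/(2+\alpha)}+|\tau|^{1/2},\qquad\kappa=|\tau|/b,\qquad A=2C_1+1.$$
We have $\Delta\ge1/64$, and
$$|\tau|^{\alpha/2}=(R^{-p})^{\frac1{2+p}}\,(|R\tau|^\gamma)^{\frac{1+p}{2+p}}\le\Delta.$$
Together with $\gamma=2\alpha/(2+\alpha)$, this gives
$$b^\alpha+\kappa^2R^2\le C\Delta. \tag{10}$$
Take $h,E$ from Lemma 2 for these $A$ and $b$.

**Passing to a complex frequency.** For $|\omega|\ge b$, let $z=\omega\sqrt{1-2i\tau/\omega^2}$. From $z^2=\omega^2-2i\tau$ and $|\tau|\le\omega^2$ we get
$$|\omega|\le|\operatorname{Re}z|\le|z|\le2|\omega|,\qquad|\operatorname{Im}z|=|\tau|/|\operatorname{Re}z|\le\kappa.$$
Let $g=\sum_ng_n$ be the Wiener chaos expansion of some $g\in L^2$. The generating function of the Hermite polynomials gives, for every complex $z$,
$$S_zg(w)=e^{-z^2\|w\|^2/2}\sum_n\frac{(iz)^n}{n!}\,\mathbb E[g_nW(w)^n].$$
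Define $g^\omega=\sum_n(\omega/z)^n(\mathbf 1_E)_n$. Since $|\omega/z|\le1$, we have $\|g^\omega\|_2\le1$. Comparing the two series shows that
$$e^{i\tau\|w\|^2}S_\omega\mathbf 1_E(w)=S_zg^\omega(w). \tag{11}$$

**Returning to real frequencies.** Put $\varepsilon=R^{1-p/2}$. Then $\varepsilon^{-q}=R^{-p}$, and $\kappa\varepsilon\le\kappa^2R^2+R^{-p}\le C\Delta$. Lemma 1 gives a density $\varphi$ on $[-\varepsilon,\varepsilon]$ with
$$|\hat\varphi(\eta-z)|\le\exp\big(C\Delta-A|\eta-\operatorname{Re}z|^\alpha\big)\qquad(\eta\in\mathbb R).$$
The random function $\vartheta=\mathbf 1_{[-M_R-\varepsilon,\,M_R+\varepsilon]}*\varphi$ equals $1$ on $[-M_R,M_R]$. Fourier inversion for $y\mapsto e^{izy}\vartheta(y)$ gives
$$e^{izW(w)}=\int Y_{\omega,\eta}\,e^{i\eta W(w)}d\eta,\qquad Y_{\omega,\eta}=\frac{\hat\vartheta(\eta-z)}{2\pi}, \tag{12}$$
whenever $w\in X-X$ and $\|w\|\le R$.

At $\eta-z$, the Fourier transform of the indicator has modulus at most $2(M_R+\varepsilon)e^{\kappa(M_R+\varepsilon)}$. By (2) and (10),
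$$\|g^\omega Y_{\omega,\eta}\|_{3/2}\le\|g^\omega\|_2\|Y_{\omega,\eta}\|_6\le\exp\big(C\Delta-A|\eta-\operatorname{Re}z|^\alpha\big).$$

**Combining the representations.** Define
$$B'(u,v)=\iint h(\omega)\,S_\eta\big(g^\omega Y_{\omega,\eta}\big)(u-v)\,d\eta\,d\omega.$$
The integral converges absolutely. By (12), (11) and Lemma 2, it equals $e^{i\tau\|u-v\|^2}$ when $\|u-v\|\le R$. Apply Lemma 3, and use $|\eta|^\alpha\le|\eta-\operatorname{Re}z|^\alpha+2|\omega|^\alpha$. This gives
$$\|B'\|_{(1)}\le e^{C\Delta}\int|h(\omega)|\,e^{2C_1|\omega|^\alpha}d\omega\le e^{C\Delta}.$$
The last step uses the Cauchy–Schwarz inequality, Lemma 2 and (10). ∎

### A.6 Proof of the Bound for Gevrey Profiles

**Lemma 5.** There are $\delta,C>0$ with the following property. Let $0<R\le4$. Suppose that $\psi$ is supported in $[-R^2,R^2]$ and that $|\psi^{(n)}|\le M(\delta/R)^nn!^s$ for all $n\ge0$. Then
$$\|\psi\|_{(1)}\le Me^{CR^{-p}}.$$

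*Proof.* Integration by parts and (8) give
$$|\hat\psi(\tau)|\le CMR^2\exp\big(-\tfrac12|R\tau/\delta|^\gamma\big).$$
Fix $\delta$ with $\delta^{-\gamma}\ge4C_2+2$. Fourier inversion and Lemma 4 at radius $2R$ give
$$[\psi]_{2R}\le Me^{CR^{-p}}. \tag{13}$$
This proves the lemma for $R\ge1/2$.

We next define the cutoffs of the main theorem, for $0<R\le4$. Take $\varphi$ from Lemma 1 with order $s$, derivative constant $\delta/4$ and support radius $R/4$. Set
$$\chi_R=\mathbf 1_{[-R^2/2,\,R^2/2]}*\big(R^{-1}\varphi(\cdot/R)\big).$$
This function takes values in $[0,1]$, equals $1$ for $|t|\le R^2/4$, and vanishes for $|t|\ge3R^2/4$. It satisfies
$$|\chi_R^{(n)}|\le e^{CR^{-p}}\Big(\frac\delta{4R}\Big)^nn!^s. \tag{14}$$

Let $\Gamma(R)$ be the supremum of $\|\psi\|_{(1)}$ over the functions in the lemma with $M=1$. Take such a function with $R<1/2$, and let $B'$ attain $[\psi]_{2R}$. Then $\psi=\chi_{2R}B'$ on every pair of points. By (14), $\chi_{2R}$ satisfies the hypothesis at radius $2R$ with $M=e^{CR^{-p}}$. Hence (7) and (13) give
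$$\Gamma(R)\le e^{CR^{-p}}\,\Gamma(2R).$$
Iterate until the radius is at least $1/2$. The exponents form a geometric series, so $\Gamma(R)\le e^{CR^{-p}}$. ∎

### A.7 Proof of Parts 1 and 2 of the Main Theorem

**Existence.** Since $\chi_\rho=1$ on $[0,1]$ for $\rho\in[2,4]$, we have on $[0,1]$
$$e^{-\sigma\sqrt t}\,(1-\chi_R(t))=\sum_{\rho}\psi_\rho(t),\qquad\psi_\rho(t)=e^{-\sigma\sqrt t}\,(\chi_{2\rho}-\chi_\rho)(t)\,\mathbf 1_{t>0}.$$
The sum is over $\rho=2^jR<2$, $j\ge0$. The function $\psi_\rho$ is supported in $[\rho^2/4,3\rho^2]$.

On a disc of radius $\rho^2/8$ about a point $t\ge\rho^2/4$, the square root has real part at least $\rho/3$. Cauchy's estimate gives
$$\Big|\frac{d^n}{dt^n}e^{-\sigma\sqrt t}\Big|\le e^{-\sigma\rho/3}\,n!\Big(\frac8{\rho^2}\Big)^n\le e^{C\rho^{-p}-\sigma\rho/3}\Big(\frac\delta{4\rho}\Big)^nn!^s. \tag{15}$$
The second inequality uses $y^n/n!^{1/p}\le e^{y^p/p}$ with $y=32/(\delta\rho)$.

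By (14), (15) and the Leibniz rule, Lemma 5 applies to $\psi_\rho$ at radius $2\rho$ with $M=e^{C\rho^{-p}-\sigma\rho/3}$. Sum over $\rho$ and use (9). For $\sigma R\ge1$ this gives
$$\|K_\sigma-K_{\sigma,R}\|_{(\sigma)}\le\exp\big(C\sigma^\gamma+CR^{-p}-\sigma R/3\big).$$
If $R\ge C_0\sigma^{-1/(1+p)}$, then $\sigma R\ge C_0\sigma^\gamma$ and $\sigma R\ge C_0^{1+p}R^{-p}$. For large $C_0$, the bound is at most $e^{-\sigma R/4}\le1/2$.

**Optimality of the range.** Since $\sigma\ge1$, we may assume that $R$ is small. A maximal $R$-separated subset of $X$ has at least $e^{\operatorname{Ent}(R)}$ points. By (U) and (L), for a large fixed $A$ some ball of radius $AR$ contains
$$Q\ge e^{\operatorname{Ent}(R)-\operatorname{Ent}(AR)}\ge e^{cR^{-p}}$$
of them. Let $\mathbf c$ put weight $1/Q$ on each of these points. The matrix of $K$ on them is diagonal, with entries at most $2$. Hence
$$e^{-2A\sigma R}\le K_\sigma[\mathbf c]\le2K[\mathbf c]\le4/Q.$$
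For small $R$ this gives $\sigma R\ge cR^{-p}$, as claimed.

**Part 2.** Let $s'<s$. On a compact set, a function in $G^{s'}$ satisfies $|f^{(n)}|\le M_\eta\,\eta^nn!^s$ for every $\eta>0$.

Suppose that $\chi\in G^{s'}(\mathbb R)$ equals $1$ near $0$. By (14) and (15), Lemma 5 applies at radius $2$ to $e^{-\sigma\sqrt t}(1-\chi)\chi_2\mathbf 1_{t>0}$, with $M=Ce^{-c\sigma}$. By (9), inequality (1) holds with $\epsilon\le Ce^{C\sigma^\gamma-c\sigma}$. This tends to $0$.

For the second statement, Lemma 5 applied to $g\chi_2$ gives $-CK_1\preceq g(\|u-v\|^2)$. Choose $\sigma$ so large that part 1 applies to the given $R$. Then $K_{\sigma,R}\succeq cK_1$ by (9). So $MK_{\sigma,R}+g(\|u-v\|^2)$ is a kernel for large $M$, and its profile equals $g$ on $[R^2,1]$. ∎

### A.8 Proof of Part 3 of the Main Theorem

Normalize so that $F(0)\le1$. Then $|F|\le1$. Extend $F$ by zero beyond $1$, and put $G(a)=F(e^{2a})$. The three smoothness classes are invariant under analytic changes of variable, so it suffices to study $G$ on $(-\infty,0)$. Fix compact intervals $I'\subset I\subset J\subset(-\infty,0)$, each in the interior of the next.

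**Lemma 6.** Let $0<r\le1$ and $d\ge1$. Let $v\in X$, and let $e_1,\dots,e_Q$, $Q\ge e^d$, be unit vectors at mutual distance at least $r$. Suppose that $v+e^ae_j\in X$ for all $a\in J$ and all $j$. Then
$$\Big|\int_JG(a)\,e^{i\xi a-d(a-a_0)^2}da\Big|\le Ce^{-cd}\qquad(a_0\in I,\ |\xi|\ge6d/r),$$
where $c,C$ depend only on $I$ and $J$.

*Proof.* Let $\Psi$ be the feature map of the kernel, and put $\phi(a)=e^{i\xi a-d(a-a_0)^2}$. The integral is the inner product of
$$\frac1Q\sum_j\int_J\phi(a)\,\Psi(v+e^ae_j)\,da$$
with $\Psi(v)$. Its squared modulus is therefore at most $Q^{-2}\sum_{j,j'}|D_{jj'}|$, where
$$D_{jj'}=\int_J\int_J\phi(a)\overline{\phi(a')}\,F\Big(e^{a+a'}\big(2\cosh(a-a')-2\langle e_j,e_{j'}\rangle\big)\Big)\,da\,da'.$$
The terms with $j=j'$ contribute at most $|J|^2/Q$.

Let $j\ne j'$. Replacing $J$ by $\mathbb R$ changes $D_{jj'}$ by at most $Ce^{-cd}$. Put $\ell(y)=\log(2\cosh y-2\langle e_j,e_{j'}\rangle)$. Substitute $y=a-a'$ and $x=a+a'+\ell(y)$. The integral over $\mathbb R^2$ becomes
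$$\frac12\int F(e^x)\int\exp\Big(i\xi y-\frac d2y^2-\frac d2\big(x-\ell(y)-2a_0\big)^2\Big)\,dy\,dx.$$

On the strip $|\operatorname{Im}y|\le r/2$ we have
$$\operatorname{Re}\cosh y\ge1-r^2/8>1-r^2/2\ge\langle e_j,e_{j'}\rangle.$$
So $\ell$ is holomorphic there, with $|\operatorname{Im}\ell|<\pi/2$. Move the inner contour to $\operatorname{Im}y=(r/2)\operatorname{sign}\xi$. Take absolute values and integrate first in $x$. The result is at most
$$\frac\pi d\exp\Big(-\frac{r|\xi|}2+\frac{d(r^2+\pi^2)}8\Big)\le\pi e^{-d}.$$
Summing over $j,j'$ proves the lemma. ∎

**Finding the rays.** Choose $v,v'\in X$ with $\|v-v'\|>e^{\max J}$. For a small fixed $\varepsilon>0$, every point of $Y=(1-\varepsilon)v'+\varepsilon X$ is at distance at least $e^{\max J}$ from $v$. By convexity, the directions from $v$ to points of $Y$ satisfy the inclusion required in Lemma 6.

Suppose that a maximal $r$-separated set of these directions has $Q$ elements. Splitting by direction and by distance from $v$ covers $Y$ with at most $2Q/r$ sets of diameter at most $3r$. Hence
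$$Q\ge\tfrac r2\exp\big(\operatorname{Ent}(3r/\varepsilon)\big). \tag{16}$$

**The Gevrey case.** Under (L), inequality (16) lets us apply Lemma 6 with $r=cd^{-1/p}$ for all large $d$. Define
$$G_d(a)=\mathbf 1_J(a)\,G(a)\sqrt{d/\pi}\int_Ie^{-d(a-a_0)^2}da_0.$$
Then $|G-G_d|\le Ce^{-cd}$ on $I'$, and $|\hat G_d|\le|J|$ everywhere. By Lemma 6, $|\hat G_d(\xi)|\le Ce^{-cd}$ for $|\xi|\ge6d/r=C_3d^{\,s}$.

Let $\zeta\in G^s(\mathbb R)$ be a cutoff supported in $I'$, so that $|\hat\zeta(\xi)|\le Ce^{-c|\xi|^\gamma}$. For large $|\xi|$, choose $d$ with $C_3d^{\,s}=|\xi|/2$. Then
$$|\widehat{\zeta G}(\xi)|\le\frac1{2\pi}\big|\hat\zeta*\hat G_d(\xi)\big|+Ce^{-cd}\le Ce^{-cd}+C\int_{|\eta|\ge|\xi|/2}|\hat\zeta(\eta)|\,d\eta\le Ce^{-c|\xi|^\gamma}.$$
Fourier inversion gives $\zeta G\in G^s$. Since $I'$ and $\zeta$ are arbitrary, $F\in G^s((0,1))$.

**The smooth case.** If $X$ is infinite-dimensional, it contains simplices of every dimension. By (16), for each $n$ we may take $r=e^{-d/n}$ for all large $d$. Repeat the preceding argument with $6d/r=|\xi|/2$. It gives $\widehat{\zeta G}(\xi)=O(|\xi|^{-cn})$, with $c$ independent of $n$. Hence $F$ is smooth on $(0,1)$.

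**The analytic case.** If $X$ is not totally bounded, there are infinitely many $r$-separated directions for some fixed $r$. Lemma 6 with $d=r|\xi|/6$ gives
$$\Big|\int_JG(a)\,e^{i\xi a-(r/6)|\xi|(a-a_0)^2}da\Big|\le Ce^{-c|\xi|}\qquad(a_0\in I,\ \xi\in\mathbb R).$$
By the Bros–Iagolnitzer criterion [21], such exponential decay, uniformly for $a_0$ near a point, implies that $G$ is real analytic at that point. So $F$ is analytic on $(0,1)$. If it vanishes on $[R^2,1)$ for some $R<1$, it vanishes identically. ∎

### A.9 Proof of the Consequences and of the Entropy Examples

**Consequence 1.** The function $e_\beta$ belongs to $G^{1+1/\beta}(\mathbb R)$. So does (4), because its denominator never vanishes. If $\beta>p$, part 2 applies.

Conversely, suppose that (L) holds and that the tapered function is a kernel. By part 3, its profile is of class $G^{1+1/p}$ near $R^2$, where all its derivatives vanish. Taylor's formula gives
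$$|F(R^2-y)|\le\inf_nC^{n+1}y^nn!^{1/p}\le C\exp(-cy^{-p})$$
for small $y>0$. But $F(R^2-y)\ge c\exp(-y^{-\beta})$. Hence $\beta\ge p$.

**Consequence 2.** The kernel $K_{\sigma,R}$ equals $1$ on the diagonal. By (1), its feature map satisfies $\|\Psi(u)-\Psi(v)\|^2\le4\sigma\|u-v\|$. By (1) and (9), $K_{\sigma,R}$ and $K_1$ dominate each other up to constants. They therefore have the same RKHS, with equivalent norms, and the same risk minimizer. The nonzero covariance eigenvalues are those of the integral operators, and these are comparable by the min–max principle. This proves item 1.

For a Gram matrix $\mathbf K$, the fitted values are $f(\mathbf K)\mathbf y$, where $f(x)=x/(x+l\lambda)$. This function is operator monotone, and $xf'(x)\le1/4$. Hence
$$|f((1\pm\epsilon)x)-f(x)|\le\tfrac14|\log(1\pm\epsilon)|\le\epsilon/2.$$
Item 2 now follows from (1). Item 3 follows because empirical embeddings converge in probability to the population embeddings.

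**Entropy of the examples.** The RKHS of the Matérn kernel on $[0,1]^m$ is the Sobolev space of order $t=\nu+m/2$. Its unit ball has entropy $O(r^{-m/t})$ in $C([0,1]^m)$ [22, Section 3.3]. The adjoint of this inclusion is the mean embedding, so [16] gives (U) with $p=m/t$. The Gaussian RKHS embeds continuously in every Sobolev space on the cube, so it satisfies (U) for every $p$.

For (L), fix a nonzero smooth function $\phi$ compactly supported in $(0,1)^m$, with mean zero and $|\phi|\le1$. Consider the densities
$$1+\sum_{j\in\{0,\dots,n-1\}^m}\varepsilon_j\,\phi(nz-j),\qquad\varepsilon_j=\pm1.$$
By the Gilbert–Varshamov bound, there are $e^{cn^m}$ sign vectors that pairwise differ in at least a quarter of their entries. The difference $f$ of two corresponding densities satisfies $\int f^2\ge c$ and $\|f\|_H\le Cn^t$. Testing against $f$ shows that their embeddings are at distance at least $cn^{-t}$. This proves (L) with $p=m/t=2m/(2\nu+m)$. ∎
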